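\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ef}{\mathcal E_{\mathrm{fin}}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\ff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Koopman Models without Invariant Dictionaries:\\ Pollution-Free Extended Dynamic Mode Decomposition for Hyperbolic Dynamics}
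\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended Dynamic Mode Decomposition (EDMD) has no projection error on an invariant dictionary, but a mixing system has no finite invariant dictionary beyond the constants. We show that hyperbolic chaos nevertheless admits finite models that are \emph{exact} at all lags: every power of the one-step population operator equals the projection of the corresponding Koopman power.

We treat mixing hyperbolic attractors of $C^\infty$ diffeomorphisms and mixing $C^\infty$ Anosov flows sampled at any fixed step. Observables are complex-valued and the sampling measure is the physical measure. Every finite set of Ruelle--Pollicott resonances is the nontrivial EDMD spectrum of an exact smooth dictionary with one observable per eigenvalue. Larger exact dictionaries approximate any given smooth observables in any $C^r$ norm, and their only eigenvalues are $0$, $1$ and resonances. For a generic prescribed dictionary, exact oblique projections with smooth test functions realize every choice of resonances that fits its size.

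For diffeomorphisms we also prove the converse: exact smooth models have no other nonzero eigenvalues. This classifies their matrices up to similarity and gives a variational principle for the leading resonances. Under a gap in modulus, its empirical version recovers them from one typical trajectory with a dictionary of fixed size.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Koopman operator $Kg=g\circ F$ describes a nonlinear map $F$ through its linear action on observables \cite{Koopman,Mezic}. Extended Dynamic Mode Decomposition (EDMD) \cite{WKR,KM} replaces it by the compression $PK|_{\cG}$, where $P$ projects onto a finite-dimensional dictionary space $\cG$. When $K\cG\subseteq\cG$, the eigenvalues of this model belong to the dynamics, and iterating the model introduces no error. Otherwise both properties can fail.

Much recent work therefore seeks exact or approximate invariance, by pruning the dictionary \cite{SSD,TSSD}, measuring principal angles \cite{Conradie}, or testing residuals \cite{CT}. Chen, Mezi\'c and Tang \cite{CMT} asked whether invariance is needed. Their Filtered EDMD projects onto the levels of the forward--intersection chain
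\[
\mathcal S_0=\cG,\qquad \mathcal S_{j+1}=\mathcal S_j\cap K\mathcal S_j ,
\]
and their framework also permits oblique projections. They prove that eigenfunctions already contained in $\cG$, with nonzero eigenvalue, survive. They leave open which projection is optimal for a given dictionary, in the sense of least pollution and greatest spectral recovery.

Mixing systems are the hardest test of this question. They have no nonconstant eigenfunctions in $L^2(\mu)$, so there is nothing nontrivial to preserve. Their discrete spectral data are the Ruelle--Pollicott resonances \cite{Pollicott,Ruelle86}, which govern the decay of correlations. For invertible dynamics the resonant states are distributions and cannot serve as dictionary elements.

We replace invariance by the weaker requirement
\begin{equation}\label{eq:exact}
(PK|_{\cG})^k=PK^k|_{\cG}\qquad\text{for every }k\ge0 ,
\end{equation}
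and call such a model \emph{exact}. An observable may leave $\cG$, provided that the discarded part never contributes to a later projection. For orthogonal $P$, this means that iterating one-step EDMD gives the best linear forecast at every horizon, even when the entire past of the dictionary is available. We show that hyperbolic systems have many exact smooth models, and that these models carry the resonances with no truncation error.

\paragraph{Contributions.}
The results concern mixing $C^\infty$ hyperbolic attractors of diffeomorphisms and sampled mixing $C^\infty$ Anosov flows, with their physical measures and complex-valued observables.
\begin{enumerate}
\item[(i)] \textbf{Exact dictionaries.} Any finite set of resonances, with its Jordan structure, is realized by population EDMD on an exact smooth dictionary of the smallest possible size (Theorem~\ref{thm:realize}). Any finite set of smooth observables is approximated in $C^r$ by an exact dictionary whose only eigenvalues are $0$, $1$ and resonances. All nontrivial filtered levels of that dictionary are exact and have the same nonzero spectrum (Theorem~\ref{thm:dense}).
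\item[(ii)] \textbf{Optimal projections.} For a generic dictionary, exact projections with smooth test functions realize every choice of resonances that its dimension allows (Theorem~\ref{thm:projection}). For diffeomorphisms, exact smooth projections can produce nothing else (Theorem~\ref{thm:converse}). In this setting, these results answer the optimal-projection question of \cite{CMT}.
\item[(iii)] \textbf{Recovery from data.} For diffeomorphisms, the modulus of the product of the $n$ leading resonances is the maximum of $|\det\bA|$ over exact smooth dictionaries with $n$ nonconstant elements. If these resonances are separated in modulus from the others, a penalized empirical maximizer recovers them almost surely (Theorem~\ref{thm:learn}).
\end{enumerate}

\paragraph{Other related work.}
For orthogonal $P$, condition \eqref{eq:exact} is Sarason's semi-invariance \cite{Sarason}. It is also the wide-sense Markov property of stochastic realization theory \cite{LP}, and the absence of memory in the Mori--Zwanzig extension of EDMD \cite{Lin}. Dilation theory supplies many such subspaces of $L^2$ \cite{BFP}, but gives no smoothness and does not single out the resonances.

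The closest spectral results are asymptotic. EDMD eigenvalues of analytic expanding circle maps converge to resonances as the dictionary grows \cite{SBJ20,Wormell}, and residual methods are developed in \cite{Herwig}. Triangular matrix representations, whose finite sections have exact eigenvalues, are known for special maps built from Blaschke products \cite{SBJ13,SBJ17}. Taylor projections play the same role at an equilibrium \cite{MM,Ishikawa,JetExact}. To our knowledge, exact smooth models with nonzero decaying eigenvalues were not known for general hyperbolic systems.

We use the resonance theory of \cite{GL,FS,DZ,JZ} as input. The two-sided spectral density that we work with is related to Guillarmou's operator $\Pi$ \cite{Guillarmou}, which has infinite rank at zero frequency. Spectral factorization and innovations are classical tools \cite{LP}. The difficulty is that the usual whitening filter divides by a spectral factor, whose zeros in general destroy smoothness. We avoid this division by adding auxiliary observables.

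\paragraph{Outline.}
Section~\ref{sec:prelim} defines exact models and resonances. Section~\ref{sec:framework} develops a calculus for prescribing correlations of smooth observables. Section~\ref{sec:main} proves the main theorems, and Section~\ref{sec:conclusion} discusses their limits. The appendices contain the estimates that use hyperbolicity.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Inner products are linear in the first argument, and $\langle\cdot,\cdot\rangle$ is that of $L^2(\mu)$. Bold lowercase letters denote finite columns of observables, and
\[
\bC_k(\ff,\bh):=\bigl(\langle K^kf_i,h_j\rangle\bigr)_{ij}.
\]
We write $\C^\times=\C\setminus\{0\}$, $\mathbb T$ for the unit circle, and $e_i$ for the standard basis vectors. Matrix norms are spectral norms. A sequence is \emph{negligible} if it is $O(e^{-B|k|})$ for every $B$.

\subsection{Hyperbolic Systems}\label{sec:systems}

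Let $M$ be a compact smooth manifold without boundary. Throughout, one of the following holds.
\begin{enumerate}
\item[(D)] $F$ is a $C^\infty$ diffeomorphism of $M$, and $\Lambda$ is a topologically mixing uniformly hyperbolic attractor with nonzero unstable bundle $E^u$. Mixing Anosov diffeomorphisms are included.
\item[(F)] $F$ is the time-$\Delta t$ map of a topologically mixing $C^\infty$ Anosov flow $F^t$ on $\Lambda=M$, with generator $X$. The step $\Delta t>0$ is arbitrary, and we rescale time so that $\Delta t=1$.
\end{enumerate}
Let $\mu$ be the physical (SRB) measure. We use the following standard facts \cite{BR,Ruelle76,Llave}. The measure $\mu$ is mixing and nonatomic, with support $\Lambda$. Locally it disintegrates over unstable plaques, with densities uniformly bounded in every $C^r$ norm. Along these plaques, the derivatives of $F^{-t}$ of each order are bounded uniformly in $t\ge0$, and the first derivative tends uniformly to zero. In case (F), time averages of continuous functions converge Lebesgue-almost everywhere to their $\mu$-averages.

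The operators $K^tf=f\circ F^t$ are unitary on $L^2(\mu)$ and satisfy
\begin{equation}\label{eq:growth}
\|K^tf\|_{C^r}\le C_re^{c_r|t|}\|f\|_{C^r}.
\end{equation}
Let $\cE$ be the Fr\'echet space of $f\in C^\infty(M,\C)$ with $\mu(f):=\int f\,d\mu=0$.

\subsection{Exact Models}

Let $\ff,\bh\in\cE^n$ satisfy $\bC_0(\ff,\bh)=\bI$. Then
\[
Pu=\mu(u)+\sum_j\langle u,h_j\rangle f_j
\]
is a bounded projection of $L^2(\mu)$ onto $\cG=\spn\{1,f_1,\dots,f_n\}$, admissible in the sense of \cite{CMT}. The operator $PK|_\cG$ fixes the constants and sends $\ff$ to $\bA\ff$, where $\bA=\bC_1(\ff,\bh)$. The choice $\bh=\ff$ gives population EDMD. Condition \eqref{eq:exact} takes the following form.

\begin{definition}[Exact pair and exact dictionary]
The pair $(\ff,\bh)$ is \emph{exact with matrix $\bA$} if $\bC_k(\ff,\bh)=\bA^k$ for all $k\ge0$. If this holds with $\bh=\ff$, we call both $\ff$ and $\cG$ an \emph{exact dictionary}.
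\end{definition}

\subsection{Resonances}\label{sec:res}

For smooth $f,g$, put
\[
\begin{array}{lllll}
\text{(D)}&L_{f,g}(\zeta)=\sum_{k\ge0}\zeta^{-k-1}\langle K^kf,g\rangle,&\Omega=\C^\times,&Z=K,&\zeta'=1/\bar\zeta,\\[4pt]
\text{(F)}&L_{f,g}(\zeta)=\int_0^\infty e^{-\zeta t}\langle K^tf,g\rangle\,dt,&\Omega=\C,&Z=X,&\zeta'=-\bar\zeta.
\end{array}
\]
These functions continue meromorphically to $\Omega$. On each relatively compact open subset, $L$ is a meromorphic family of bounded sesquilinear forms on some $C^r$, with polar coefficients of finite rank. In case (F) this follows from \cite{FS,DZ}, as recalled in Appendix~\ref{app:cutoff}. In case (D) it follows from \cite[Theorem~1.2]{GL}. That theorem states that, for each $\rho>0$, there are $r$, a matrix $\mathbf M$ and bounded linear maps $\tau_1,\tau_2$ on $C^r$ such that
\[
\langle K^kf,g\rangle=(\mathbf M^k\tau_1f,\tau_2g)+O(\rho^k\|f\|_{C^r}\|g\|_{C^r}).
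\]

The \emph{resonances} are the poles $\alpha$ of $L$ restricted to $\cE\times\cE$. The associated eigenvalue is $\lambda_\alpha=\alpha$ in case (D) and $\lambda_\alpha=e^\alpha$ in case (F). We also call it a resonance. Mixing gives $0<|\lambda_\alpha|<1$. The \emph{multiplicity} $m_\alpha$ is the rank of the residue. Factor the residue as
\[
\operatorname{Res}_\alpha L_{f,g}=(\pi_\alpha^+f,\pi_\alpha^-g),\qquad
\pi_\alpha^\pm:\cE\to V_\alpha:=\C^{m_\alpha}\ \text{continuous, linear and onto}.
\]
We have $L_{Zf,g}=L_{f,Z^*g}=\zeta L_{f,g}-\langle f,g\rangle$, where $K^*=K^{-1}$ and $X^*=-X$. Thus the kernels of $\pi^\pm_\alpha$ are $Z$-invariant, and
\[
\pi^+_\alpha Z=Z_\alpha\pi^+_\alpha,\qquad \pi^-_\alpha Z=Z'_\alpha\pi^-_\alpha .
\]
Here $Z_\alpha-\alpha$ is nilpotent, with index equal to the order of the pole. The matrix $Z_\alpha'$ is $(Z_\alpha^*)^{-1}$ in case (D) and $-Z_\alpha^*$ in case (F), so its only eigenvalue is $\alpha'$. The principal part of $L_{f,g}$ at $\alpha$ is $((\zeta-Z_\alpha)^{-1}\pi^+_\alpha f,\pi^-_\alpha g)$. With $K_\alpha=Z_\alpha$ or $K_\alpha=e^{Z_\alpha}$, respectively,
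\begin{equation}\label{eq:intertwine}
\pi^+_\alpha K=K_\alpha\pi^+_\alpha,\qquad \pi^-_\alpha K=(K_\alpha^*)^{-1}\pi^-_\alpha .
\end{equation}
For a finite set $\Gamma$ of resonances, $V_\Gamma$, $K_\Gamma$ and $\pi^\pm_\Gamma$ denote the direct sums over $\Gamma$. We write $\pi^\pm f=(\pi^\pm_\alpha f)_\alpha$ for the full family.

For integers $B\ge1$ and $k\ge0$, define
\[
\mathrm{Rem}_{B,k}(f,g):=\langle K^kf,g\rangle-\sum_{|\lambda_\alpha|\ge e^{-B}}(K_\alpha^k\pi_\alpha^+f,\pi_\alpha^-g)
\]
whenever the sum has finitely many nonzero terms. In case (D), the cited expansion gives integers $r_B$ such that
\begin{equation}\label{eq:expansion}
|\mathrm{Rem}_{B,k}(f,g)|\le C_Be^{-Bk}\|f\|_{C^{r_B}}\|g\|_{C^{r_B}} ,
\end{equation}
and all terms extend continuously to mean-zero $C^{r_B}$ functions. In case (F) we do not assume \eqref{eq:expansion}, and $r_B$ denotes the integer supplied by Lemma~\ref{lem:order}.

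\begin{definition}[Resonant matrix]
A matrix $\bA\in\C^{n\times n}$ is \emph{resonant} if its Jordan blocks with nonzero eigenvalue can be assigned injectively to Jordan blocks of the matrices $K_\alpha$, each to a block with the same eigenvalue and at least the same size.
\end{definition}

For example, $\bA$ is resonant if its eigenvalues are distinct resonances. By the Jordan form, $\bA$ is resonant exactly when its invertible part is similar to a quotient of some $K_\Gamma$. Quotients of restrictions of $K_\Gamma$ give the same class. A resonant matrix has spectral radius less than one, so it is similar to a matrix of norm less than one.

Let $\bA$ be resonant, and let $\boldsymbol\Pi$ be the spectral projection of $\bA^\top$ for its nonzero eigenvalues. Since $\bA^\top$ is similar to $\bA$, there is a linear map $\Theta:V_\Gamma\to\C^n$ with
\begin{equation}\label{eq:theta}
\Theta K_\Gamma=\bA^\top\Theta,\qquad \ran\Theta=\ran\boldsymbol\Pi .
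\end{equation}
If $\Theta x_i=\boldsymbol\Pi e_i$ and $y_j=\Theta^*e_j$, then
\begin{equation}\label{eq:tail}
(K_\Gamma^kx_i,y_j)=(\bA^k)_{ij}\qquad(k\ge n).
\end{equation}

\section{A Framework for Prescribing Correlations}\label{sec:framework}

We first prescribe the resonant tail of a correlation sequence, and then correct the negligible remainder using observables that excite no resonance.

\subsection{Observables with Finitely Many Resonances}

Let $\Ef$ consist of the $f\in\cE$ for which $\pi^+f$ and $\pi^-f$ have finite support and, for every $B$,
\begin{equation}\label{eq:fin}
|\mathrm{Rem}_{B,k}(f,g)|+|\mathrm{Rem}_{B,k}(g,f)|\le C_{f,B}\,e^{-Bk}\|g\|_{C^{r_B}}\qquad(k\ge0,\ g\in\cE).
\end{equation}
Replacing $g$ by $K^{\mp1}g$ shows that $\Ef$ is invariant under $K^{\pm1}$. Let $\cE_0$ consist of the $f\in\cE$ for which all the seminorms
\[
|f|_B:=\sup\bigl\{e^{B|k|}|\langle K^kf,g\rangle|:\ k\in\mathbb Z,\ g\in\cE,\ \|g\|_{C^{r_B}}\le1\bigr\}
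\]
are finite. With these seminorms and the $C^r$ norms, $\cE_0$ is a Fr\'echet space. In case (F), the decay extends to real times because $\langle K^{k+\tau}f,g\rangle=\langle K^kf,K^{-\tau}g\rangle$. Hence $L_{f,g}$ and $L_{g,f}$ have no poles when $f\in\cE_0$, and
\[
\cE_0=\{f\in\Ef:\ \pi^+f=0,\ \pi^-f=0\}.
\]

Let $\cO$ be the ring of holomorphic functions on $\C^\times$. Its elements are the series $a(z)=\sum a_kz^k$ with negligible coefficients. The series $a(K)f=\sum a_kK^kf$ converges in $\cE$ by \eqref{eq:growth}. For $f\in\cE_0$ it converges in $\cE_0$, since $|K^kf|_B\le e^{B|k|}|f|_B$. Both spaces are therefore $\cO$-modules.

Define the cross-spectral density and its matrix version by
\[
S_{u,v}(z)=\sum_{k\in\mathbb Z}\langle K^ku,v\rangle z^{-k},\qquad \bS_{\bu,\bv}=(S_{u_i,v_j})_{ij}.
\]
These are defined on $\mathbb T$ when the correlations are summable, and $\bS_{\bu,\bu}\succeq0$ there. If one of $u,v\in\cE$ belongs to $\cE_0$, then $S_{u,v}\in\cO$. For matrices over $\cO$, put $\bW^\#(z)=\bW(1/\bar z)^*$. Then
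\[
\bS_{\bv,\bu}=\bS_{\bu,\bv}^\#,\qquad \bS_{\bW_1(K)\bu,\,\bW_2(K)\bv}=\bW_1\bS_{\bu,\bv}\bW_2^\# .
\]
We call $u,v$ \emph{uncorrelated} if $S_{u,v}=0$, and call $\bu$ \emph{white} if $\bS_{\bu,\bu}=\bI$.

The constructions below use hyperbolicity through the next statement, proved in Appendix~\ref{app:structure}.

\begin{proposition}[Supply of smooth observables]\label{prop:structure}
In cases \textnormal{(D)} and \textnormal{(F)}:
\begin{enumerate}
\item[\textnormal{(a)}] $\Ef$ is dense in $\cE$.
\item[\textnormal{(b)}] For finite $\Gamma$ and $x,y\in V_\Gamma$, there is $f\in\Ef$ with $\pi^+f=x$ and $\pi^-f=y$. In particular, its components outside $\Gamma$ vanish.
\item[\textnormal{(c)}] For every $z\in\C^\times$, the form $(u,v)\mapsto S_{u,v}(z)$ has infinite rank on $\cE_0$.
\end{enumerate}
\end{proposition}

\subsection{Interpolation and Factorization}

The ring $\cO$ is a B\'ezout domain: finitely generated ideals are principal, and functions without common zeros generate $\cO$ if they are finite in number \cite[Chapter~15]{Rudin}. Consequently, finitely generated submodules of $\cO^n$ are free. We need two further classical facts.

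\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[\textnormal{(a)}] Let $l\ge0$, and let $Y$ be a closed discrete subset of $\C^\times$ disjoint from the annulus $e^{-l}\le|z|\le e^l$. Prescribe a finite jet at each point of $Y$. Any function $\phi$ holomorphic near the annulus is a uniform limit there of elements of $\cO$ with these jets.
\item[\textnormal{(b)}] If $\bS\in\cO^{n\times n}$ is positive definite on $\mathbb T$, then $\bS=\bW\bW^\#$ with $\bW\in\cO^{n\times n}$. If $\det\bS$ has no zeros, then $\bW$ is invertible over $\cO$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $a_0\in\cO$ with the prescribed jets, and $a_1\in\cO$ with zero jets on $Y$ and no other zeros. Take $a_0+a_1c$, where the Laurent polynomial $c$ approximates $(\phi-a_0)/a_1$.

(b) A positive definite matrix function with absolutely convergent Fourier series factors on $\mathbb T$ as $\bW\bW^*$, where $\bW^{\pm1}$ are holomorphic in the unit disk and continuous on its closure \cite{CG}. The function $\bS(\bW^\#)^{-1}$ is holomorphic for $|z|>1$ and equals $\bW$ on $\mathbb T$. It continues $\bW$ by Morera's theorem. Taking determinants proves the last claim.
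\end{proof}

\subsection{Completing a Family of Observables}

\begin{lemma}[Resonance-free corrections]\label{lem:white}
For every finite $\mathcal U\subset\cE$ and every $n$, there is a white $\bw\in\cE_0^n$ uncorrelated with $\mathcal U$.
\end{lemma}

\begin{proof}
\emph{Step 1 (Avoiding countably many zeros).} We claim that, for every finite $\mathcal U\subset\cE$ and countable $Y\subset\C^\times$, some $v\in\cE_0$ is uncorrelated with $\mathcal U$ and has $S_{v,v}(z)\ne0$ for all $z\in Y$.

Let $\mathcal N\subset\cE_0$ be the closed subspace of observables uncorrelated with $\mathcal U$, and fix $z$. By Proposition~\ref{prop:structure}(c), there is $\bv\in\cE_0^l$ with $\operatorname{rank}\bS_{\bv,\bv}(z)>2|\mathcal U|$. The map
\[
\cO^l\to\cO^{\mathcal U},\qquad (a_i)\mapsto\Bigl(\sum_ia_iS_{v_i,u}\Bigr)_{u\in\mathcal U}
\]
has free image. Its kernel is therefore a free direct summand of rank at least $l-|\mathcal U|$. Take a basis of the kernel as the rows of $\bW$. This matrix has full row rank at every point. The entries of $\bW(K)\bv$ lie in $\mathcal N$, and
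\[
\operatorname{rank}(\bW\bS_{\bv,\bv}\bW^\#)(z)\ge\operatorname{rank}\bS_{\bv,\bv}(z)-2|\mathcal U|>0 .
\]
By polarization, the continuous quadratic function $v\mapsto S_{v,v}(z)$ is not identically zero on $\mathcal N$. Its zero set is closed and nowhere dense. Baire's theorem proves the claim.

\emph{Step 2 (Two coprime densities).} Choose $u_1\in\mathcal N$ with $S_{u_1,u_1}\not\equiv0$. Then choose $u_2\in\mathcal N$, uncorrelated with $u_1$, whose density does not vanish at the zeros of $S_{u_1,u_1}$. For $u=u_1+u_2$, the density $p=S_{u,u}$ is positive on $\mathbb T$. Finally choose $v\in\mathcal N$, uncorrelated with $u$, such that $q=S_{v,v}$ has no zero in common with $p$.

\emph{Step 3 (Combining them).} The zeros of $p=p^\#$ are symmetric under $z\mapsto1/\bar z$. By Lemma~\ref{lem:tools}(a), choose $b\in\cO$ with $|b|^2q<1$ on $\mathbb T$ that agrees with $1$ at the zeros of $p$ inside $\mathbb T$ and with $1/q$ at those outside, in each case to the order of the zero. Then $(1-bb^\#q)/p$ belongs to $\cO$ and is positive on $\mathbb T$. Write it as $aa^\#$. The observable $w=a(K)u+b(K)v\in\mathcal N$ has $S_{w,w}=1$. Add $w$ to $\mathcal U$ and repeat.
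\end{proof}

The next lemma places a given observable, after a small change, in the module generated by a smooth white family. We adjoin a partner so that the joint spectral density has determinant one.

\begin{lemma}[Unimodular completion]\label{lem:complete}
Let $\mathcal L$ be an $\cO$-module with $\cE_0\subseteq\mathcal L\subseteq\cE$, such that $S_{u,v}\in\cO$ for all $u,v\in\mathcal L$. Let $g\in\mathcal L$, $r\ge0$ and $\varepsilon>0$. Every finite white family $\bu$ in $\mathcal L$ extends to a finite white family in $\mathcal L$ whose $\cO$-span contains a function within $\varepsilon$ of $g$ in $C^r$.
\end{lemma}

\begin{proof}
After subtracting $\sum_iS_{g,u_i}(K)u_i$, we may assume that $g$ is uncorrelated with $\bu$. Choose a white pair $w_1,w_2\in\cE_0$ uncorrelated with $g$ and $\bu$. Put $v=g+\delta w_1$, where $\delta>0$ and $\delta\|w_1\|_{C^r}<\varepsilon$. The density $p=S_{v,v}=S_{g,g}+\delta^2$ is positive on $\mathbb T$.

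Choose $c\in\cO$ with $|c|^2p<\delta^2$ on $\mathbb T$ that agrees with $1$ at the zeros of $p$ inside $\mathbb T$ and with $-1$ at those outside, to the order of each zero. Then
\[
\frac{1+cc^\#}{p}-\frac{cc^\#}{\delta^2}
\]
belongs to $\cO$ and is positive on $\mathbb T$. Write it as $bb^\#$, and put $\tilde v=\delta^{-1}c(K)w_1+b(K)w_2$. For $\bv=(v,\tilde v)^\top$,
\[
\bS_{\bv,\bv}=\begin{pmatrix}p&c^\#\\ c&(1+cc^\#)/p\end{pmatrix}.
\]
This matrix has determinant one and is positive definite on $\mathbb T$. By Lemma~\ref{lem:tools}(b), it equals $\bW\bW^\#$ with $\bW$ invertible over $\cO$. The pair $\bW^{-1}(K)\bv$ lies in $\mathcal L$, is white, and is uncorrelated with $\bu$. Its $\cO$-span contains $v$.
\end{proof}

\section{Exact Dictionaries and Optimal Projections}\label{sec:main}

\subsection{The Matrices of Exact Models}

\begin{theorem}[Realization]\label{thm:realize}
Assume \textnormal{(D)} or \textnormal{(F)}. For every resonant $\bA\in\C^{n\times n}$ with $\|\bA\|<1$, there is an exact dictionary $\ff\in\cE^n$ with matrix $\bA$. In particular, each resonance $\alpha$ has a smooth observable $f$ with
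\[
\langle K^kf,f\rangle=\lambda_\alpha^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
The required density is
\[
\bS_{\bA}(z)=\sum_{k\ge0}\bA^kz^{-k}+\sum_{k\ge1}(\bA^*)^kz^k
=(\bI-\bA/z)^{-1}(\bI-\bA\bA^*)(\bI-z\bA^*)^{-1},
\]
which is positive definite on $\mathbb T$. Take $x_i,y_i$ as in \eqref{eq:tail}. Proposition~\ref{prop:structure}(b) gives $\bv\in\Ef^n$ with $\pi^+v_i=x_i$ and $\pi^-v_i=y_i$. Its correlations decay exponentially, so $\bS_{\bv,\bv}$ is bounded on $\mathbb T$.

Let $p$ be a polynomial without zeros on $\mathbb T$ that annihilates $K_\Gamma$ and $(K_\Gamma^*)^{-1}$. Let $b=1+pc$, where the Laurent polynomial $c$ approximates $-1/p$ on $\mathbb T$. By \eqref{eq:intertwine}, replacing $\bv$ by $b(K)\bv$ leaves $\pi^\pm v_i$ unchanged. It multiplies the density by $|b|^2$. We may thus assume that $\bS_{\bv,\bv}\prec\bS_\bA$ on $\mathbb T$.

By \eqref{eq:tail} and \eqref{eq:fin}, the sequence $\bA^k-\bC_k(\bv,\bv)$, $k\ge0$, is negligible. Negative lags follow by taking adjoints. Hence $\bS_\bA-\bS_{\bv,\bv}\in\cO^{n\times n}$, and Lemma~\ref{lem:tools}(b) writes it as $\bW\bW^\#$. Choose a white $\bw\in\cE_0^n$ uncorrelated with $\bv$, and set
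\[
\ff=\bv+\bW(K)\bw .
\]
Then $\bS_{\ff,\ff}=\bS_\bA$, which proves the theorem. Note for later use that $\ff\in\Ef^n$, with $\pi^+f_i=x_i$ and $\pi^-f_i=y_i$.
\end{proof}

\begin{theorem}[Exactness excludes pollution]\label{thm:converse}
Assume \textnormal{(D)}. Suppose that $\ff,\bh$ have mean-zero $C^{r_B}$ entries and $\bC_k(\ff,\bh)=\bA^k$ for all $k\ge0$. Then the part of $\bA$ with eigenvalues of modulus greater than $e^{-B}$ is resonant. Consequently, up to similarity, the matrices of exact smooth pairs, the matrices of exact smooth dictionaries, and the resonant matrices coincide.
\end{theorem}

\begin{proof}
Let $\Gamma=\{\alpha:|\alpha|>e^{-B}\}$, $x_i=\pi^+_\Gamma f_i$ and $y_j=\pi^-_\Gamma h_j$. Let $\boldsymbol\Pi_B$ be the spectral projection of $\bA^\top$ for $|z|>e^{-B}$. By \eqref{eq:expansion}, two exponential polynomials in $k$ differ by $O(e^{-Bk})$. Their terms with bases of modulus greater than $e^{-B}$ must agree, so
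\[
((\bA^\top)^k\boldsymbol\Pi_Be_i,e_j)=(K_\Gamma^kx_i,y_j)\qquad(k\ge0).
\]
The map $x\mapsto((x,y_j))_j$ therefore sends the invariant subspace generated by the $x_i$ onto $\ran\boldsymbol\Pi_B$, and intertwines $K_\Gamma$ with $\bA^\top$ there. This proves the first claim. For smooth pairs, take $e^{-B}$ smaller than the modulus of every nonzero eigenvalue of $\bA$. Theorem~\ref{thm:realize} gives the reverse inclusion.
\end{proof}

\begin{remark}[Smoothness is necessary]
Let $w\in\cE_0$ be white and $|z|<1$. The function $f=(1-|z|^2)^{1/2}\sum_{j\ge0}z^jK^{-j}w$ satisfies $\langle K^kf,f\rangle=z^k$ for $k\ge0$. It is continuous, and it is $C^r$ when $|z|<e^{-c_r}$. Exact continuous dictionaries thus produce every point of the open disk, and no finite order of smoothness excludes all spurious eigenvalues.
\end{remark}

\subsection{Approximating Arbitrary Observables}

\begin{lemma}[Delay windows]\label{lem:window}
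Let $\ff$ be an exact dictionary whose matrix satisfies $\|\bA\|<1$. Then
\begin{equation}\label{eq:innovation}
\bu=(\bI-\bA\bA^*)^{-1/2}(K\ff-\bA\ff)
\end{equation}
is white, and the functions $K^jf_i$ are linearly independent in $L^2(\mu)$. Each window $\cG_{a,b}=\spn\{1,K^jf_i:a\le j\le b\}$, $a\le b$, is exact. The invertible part of its EDMD matrix is similar to that of $1\oplus\bA$.
\end{lemma}

\begin{proof}
Exactness gives $\bC_k(K\ff-\bA\ff,\ff)=0$ for $k\ge0$. Thus $K^j\bu$ is orthogonal to $K^l\ff$ whenever $l\le j$. The Gram matrix of $K\ff-\bA\ff$ is $\bI-\bA\bA^*$. It follows that $\bu$ is white and that $1,K^a\ff,K^a\bu,\dots,K^{b-1}\bu$ form an orthonormal basis of $\cG_{a,b}$. This proves independence.

The orthogonal projection onto $\cG_{a,b}$ annihilates $K^j\bu$ for $j\ge b$. It therefore sends $K^j\ff$ to $\bA^{j-b}K^b\ff$ for $j\ge b$, which gives \eqref{eq:exact}. The EDMD operator acts by $1\oplus\bA$ on $\cG_{b,b}$ and is nilpotent on the quotient.
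\end{proof}

\begin{theorem}[Exact dictionaries approximate all smooth observables]\label{thm:dense}
Assume \textnormal{(D)} or \textnormal{(F)}. Let $g_1,\dots,g_l\in C^\infty(M,\C)$, $r\ge0$ and $\varepsilon>0$. There is a finite set $\Gamma_0$ of resonances such that, for every finite $\Gamma\supseteq\Gamma_0$, some finite-dimensional $\cG\subset C^\infty(M,\C)$ has the following properties.
\begin{enumerate}
\item[\textnormal{(i)}] $\operatorname{dist}_{C^r}(g_i,\cG)<\varepsilon$ for every $i$.
\item[\textnormal{(ii)}] $\cG$ is an exact dictionary. Its EDMD matrix is similar to $1\oplus K_\Gamma\oplus\mathbf N$, with $\mathbf N$ nilpotent.
\item[\textnormal{(iii)}] Property \textnormal{(ii)} also holds for each forward--intersection level of $\cG$ before the terminal one. The terminal level consists of the constants.
\end{enumerate}
\end{theorem}

\begin{proof}
By subtracting means and using Proposition~\ref{prop:structure}(a), we may assume that $g_i\in\Ef$. Let $\Gamma_0$ contain the supports of all $\pi^\pm g_i$.

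\emph{Step 1 (Resonant part).} Choose an isomorphism $\Theta:V_\Gamma\to\C^n$ such that $\bA^\top=\Theta K_\Gamma\Theta^{-1}$ has norm less than one. The proof of Theorem~\ref{thm:realize} gives an exact $\ff\in\Ef^n$ for which $(\pi^+f_i)_i$ and $(\pi^-f_i)_i$ are both bases of $V_\Gamma$. Since $K_\Gamma$ and $(K_\Gamma^*)^{-1}$ have disjoint spectra, some polynomial takes the value $\bI$ at the first and $0$ at the second. Hence $(\pi^+,\pi^-)$ maps $\spn\{K^jf_i\}$ onto $V_\Gamma\oplus V_\Gamma$. We can therefore write
\[
g_i=\tilde g_i+g_i^0,\qquad \tilde g_i\in\spn\{K^jf_1,\dots,K^jf_n:j\in\mathbb Z\},\quad g_i^0\in\cE_0 .
\]

\emph{Step 2 (Remaining part).} Define $\bu$ by \eqref{eq:innovation}. Since $\bu$ is white, the $\cO$-module $\mathcal L$ generated by $\cE_0$ and $\bu$ satisfies the hypothesis of Lemma~\ref{lem:complete}. Apply that lemma to $g_1^0,\dots,g_l^0$ in turn. We obtain a smooth white family $(\bu,\bw)$ whose $\cO$-span approximates each $g_i^0$ within $\varepsilon/2$ in $C^r$. In $L^2(\mu)$,
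\[
\ff=\sum_{j\ge0}\bA^j(\bI-\bA\bA^*)^{1/2}K^{-j-1}\bu ,
\]
so $\bw$ is uncorrelated with $\ff$. The combined column $(\ff^\top,\bw^\top)^\top$ is thus an exact dictionary with matrix $\bA\oplus0$.

\emph{Step 3 (Truncation).} Let $\cG=\cG_{-J,J}$ be a window of the combined dictionary. Laurent series in $K$ converge in $C^r$, so (i) holds for large $J$. Lemma~\ref{lem:window} gives (ii). By linear independence, the levels are $\mathcal S_j=\cG_{-J+j,J}$ for $j\le2J$, followed by $\mathcal S_{2J+1}=\C1$. The same lemma gives (iii).
\end{proof}

\begin{remark}[Relation to filtering and residuals]
The orthogonal Filtered EDMD operator at level $j$ has range in $\mathcal S_j$. Its nonzero spectrum is therefore that of EDMD on $\mathcal S_j$. In an orthonormal basis of $\cG$ it agrees with the coordinate-projected operator \cite[Section~3.2.3]{CMT}. Thus all intermediate levels in Theorem~\ref{thm:dense} retain the chosen resonances exactly, although the invariant core retains none.

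If the $g_i$ are the coordinates of an embedding of $M$, $r\ge1$ and $\varepsilon$ is small, then $\cG$ also determines the state. Exactness does not mean pointwise prediction without error. By unitarity, a normalized EDMD eigenfunction with eigenvalue $\lambda$ has residual $(1-|\lambda|^2)^{1/2}$, even when $\lambda$ is exactly a resonance.
\end{remark}

\subsection{The Optimal Projection for a Prescribed Dictionary}

We now keep the dictionary fixed and choose only the test functions.

\begin{theorem}[Exact projections for generic dictionaries]\label{thm:projection}
Assume \textnormal{(D)} or \textnormal{(F)}, and fix $n$. There is a residual set of $\bg\in\cE^n$ with the following property. For every resonant $\bA\in\C^{n\times n}$, there are a basis $\ff$ of $\spn\{g_1,\dots,g_n\}$ and test functions $\bh\in\cE^n$ such that $(\ff,\bh)$ is exact with matrix $\bA$. For the same dictionaries, $\cG=\spn\{1,g_1,\dots,g_n\}$ satisfies $\cG\cap K\cG=\C1$.
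\end{theorem}

\begin{proof}
\emph{Step 1 (A generic condition).} Let $\mathcal R_l$ consist of the $\bg$ such that, for each $z$ with $e^{-l}\le|z|\le e^l$, some $\bv\in\cE_0^n$ has $\det\bS_{\bv,\bg}(z)\ne0$. For fixed $\bv$, this determinant is jointly continuous in $(z,\bg)$. Compactness of the annulus shows that $\mathcal R_l$ is open. It is dense, because a white $\bw\in\cE_0^n$ uncorrelated with $\bg$ satisfies $\bS_{\bw,\bg+\delta\bw}=\delta\bI$.

\emph{Step 2 (A dual family).} Let $\bg\in\bigcap_{l\ge1}\mathcal R_l$. Choose $\bv_1\in\cE_0^n$ with $a_1=\det\bS_{\bv_1,\bg}\not\equiv0$. At each zero $z$ of $a_1$, the continuous polynomial $\bv\mapsto\det\bS_{\bv,\bg}(z)$ is not identically zero. By Baire's theorem, there is $\bv_2\in\cE_0^n$ such that $a_2=\det\bS_{\bv_2,\bg}$ has no zero in common with $a_1$. Choose $b_1,b_2\in\cO$ with $a_1b_1+a_2b_2=1$, and put
\[
\bv=\sum_{i=1}^2\bigl(b_i\operatorname{adj}\bS_{\bv_i,\bg}\bigr)(K)\,\bv_i .
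\]
Then $\bS_{\bv,\bg}=\bS_{\bg,\bv}=\bI$. In particular, all the $K^kg_i$ are linearly independent, so $\cG\cap K\cG=\C1$.

\emph{Step 3 (Test functions).} There are countably many similarity classes of resonant matrices. For each, fix a representative $\bA$ and a map $\Theta$ as in \eqref{eq:theta}. Require that the vectors $\Theta\pi^+_\Gamma g_i$ span $\ran\Theta$. This is an open dense condition, since $\pi^+_\Gamma$ is onto. Together with Step~1, these conditions define the residual set.

Two linear surjections from $\C^n$ onto the same space differ by an automorphism of $\C^n$. Hence there is a basis $\ff$ with $\Theta\pi_\Gamma^+f_i=\boldsymbol\Pi e_i$. Transform $\bv$ so that $\bS_{\ff,\bv}=\bI$. Choose $\bh^0\in\Ef^n$ with $\pi^-h_j^0=\Theta^*e_j$. By \eqref{eq:tail} and \eqref{eq:fin},
\[
\mathbf D(z)=\sum_{k\ge0}\bigl(\bA^k-\bC_k(\ff,\bh^0)\bigr)z^{-k}\in\cO^{n\times n}.
\]
Since $\bS_{\ff,\mathbf D^\#(K)\bv}=\mathbf D$, the test functions $\bh=\bh^0+\mathbf D^\#(K)\bv$ satisfy $\bC_k(\ff,\bh)=\bA^k$ for all $k\ge0$. Similar matrices are obtained by changing basis.
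\end{proof}

If there are at least $n$ resonances, counted with multiplicity, we may take the eigenvalues of $\bA$ to be any $n$ of them. The resulting projection has no spurious eigenvalue, and no projection onto this dictionary can recover more eigenvalues. Exact-rank filtering of the same dictionary returns only the constants.

\subsection{A Variational Principle and Recovery from Data}

Assume (D), and list the resonances with multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Append zeros if the list is finite. Theorems~\ref{thm:realize} and~\ref{thm:converse} give
\begin{equation}\label{eq:variational}
|\lambda_1\cdots\lambda_n|=\max\bigl\{|\det\bC_1(\ff,\ff)|:\ \ff\in\cE^n\text{ is an exact dictionary}\bigr\}.
\end{equation}
This is a counterpart, for deterministic dynamics, of the variational principle for reversible Markov processes \cite{NN}.

Given a trajectory $\xi_i=F^i\xi_0$, $0\le i<m$, define
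\[
\widehat\bC_k=\frac1m\sum_{i=0}^{m-k-1}\ff(\xi_{i+k})\ff(\xi_i)^*,\qquad
\mathcal D_m(\ff,\bA)=\Bigl|\frac1m\sum_{i=0}^{m-1}\ff(\xi_i)\Bigr|+\sum_{k\ge0}\frac{\|\widehat\bC_k-\bA^k\|}{k!},
\]
where empty sums are zero. Let $H^r$ denote the Sobolev space on $M$.

\begin{theorem}[Consistency at fixed dictionary size]\label{thm:learn}
Assume \textnormal{(D)} and $|\lambda_n|>|\lambda_{n+1}|$. Fix a sufficiently large $r$, and then a sufficiently large $\kappa$. Let $(\ff_m,\bA_m)$ be a global maximizer of
\[
|\det\bA|-(\log m)\,\mathcal D_m(\ff,\bA)
\]
over $\|f_i\|_{H^r}\le\kappa$, $1\le i\le n$, and $\|\bA\|\le1$. For $\mu$-almost every $\xi_0$, the eigenvalues of $\bA_m$ converge, with multiplicity, to $\lambda_1,\dots,\lambda_n$. The same holds for the EDMD matrix $\widehat\bC_1\widehat\bC_0^{-1}$ of $\ff_m$.
\end{theorem}

\begin{proof}
Choose $B$ with $e^{-B}<|\lambda_n|$, and $r>r_B+\dim M/2$. The constraint set is compact in the $C^{r_B}$ topology, so maximizers exist. Take $\kappa$ large enough that it contains a maximizer $(\ff^\circ,\bA^\circ)$ of \eqref{eq:variational}.

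By \eqref{eq:expansion}, a length-$m$ time average of a smooth function $u$ has variance $O(\|u\|^2_{C^{r_1}}/m)$. Apply this to $f_i^\circ$ and $(K^kf_i^\circ)\overline{f_j^\circ}$. By \eqref{eq:growth} and the weights $1/k!$, the $L^2(\mu)$ norm of $\mathcal D_m(\ff^\circ,\bA^\circ)$ is $O(m^{-1/2})$. The Borel--Cantelli lemma gives $(\log m)\mathcal D_m(\ff^\circ,\bA^\circ)\to0$ almost surely along squares $m$. Between consecutive squares, $\mathcal D_m$ changes by $O(m^{-1/2})$, so the limit holds along all $m$. Comparing objective values and using $|\det\bA_m|\le1$, we obtain
\[
\mathcal D_m(\ff_m,\bA_m)\to0,\qquad \liminf_m|\det\bA_m|\ge|\lambda_1\cdots\lambda_n| .
\]

Almost every orbit equidistributes. Every limit point $(\ff,\bA)$ therefore has mean-zero $C^{r_B}$ entries and satisfies $\bC_k(\ff,\ff)=\bA^k$ for all $k\ge0$. Order the eigenvalues $\nu_i$ of $\bA$ by decreasing modulus. Theorem~\ref{thm:converse} gives $|\nu_i|\le|\lambda_i|$, and the determinant bound forces equality. All $\nu_i$ are then resonances, with multiplicities at most the true ones. The gap identifies them with $\lambda_1,\dots,\lambda_n$. Finally, $\widehat\bC_0\to\bI$ and $\widehat\bC_1-\bA_m\to0$.
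\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For the mixing hyperbolic systems considered here, the absence of invariant dictionaries forces neither spectral pollution nor memory. Finite smooth dictionaries can represent any given observables to arbitrary accuracy and still be exact at every lag. Generic dictionaries become exact after a change of projection.

The results have limits. The constructions depend on the dynamics, and we have no bound on the dimension in Theorem~\ref{thm:dense} or on the norm of the projection in Theorem~\ref{thm:projection}. The optimization in Theorem~\ref{thm:learn} is nonconvex, and we claim no efficient algorithm. For flows we prove existence but not the converse, because infinitely many resonances can lie in a strip. Fixing the sampling step is necessary for orthogonal models: if $\bC_t(\ff,\ff)=e^{t\mathbf G}$ for all real $t\ge0$, then $\mathbf G=\bC_0(X\ff,\ff)$ is skew-Hermitian, which contradicts mixing. Nonuniformly hyperbolic systems and nonstationary sampling remain open.

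\appendix

\section{Cutting Off Resonances}\label{app:cutoff}

For flows we need a growth bound in strips. The proof is the usual determinant argument for resolvents. Write $\langle T\rangle=(1+T^2)^{1/2}$.

\begin{lemma}[Finite order in strips]\label{lem:order}
Assume \textnormal{(F)}, and let $N=2\dim M+1$. There is $c\ge1$ such that, for each $B$, there are $r_B,C_B$ with the following properties. The form $L$ is meromorphic on $C^{r_B}$ near $\{\re s\ge-B-1\}$. For $T\in\mathbb R$, let $\mathbb D_T$ be the closed disk with center $c+iT$ and radius $2(c+B+2)$. Then:
\begin{enumerate}
\item[\textnormal{(a)}] At most $C_B\langle T\rangle^N$ resonances, counted with pole order, satisfy $\re\alpha\ge-B$ and $|\im\alpha-T|\le1$.
\item[\textnormal{(b)}] If $\eta$ is entire and $\eta L_{f,g}$ has no pole in $\mathbb D_T$, then for $-B-1\le\sigma\le1$,
\[
|(\eta L_{f,g})(\sigma+iT)|\le e^{C_B\langle T\rangle^N}\sup_{\mathbb D_T}|\eta|\;\|f\|_{C^{r_B}}\|g\|_{C^{r_B}} .
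\]
\end{enumerate}
\end{lemma}

\begin{proof}
For large $\re s$, let $R(s)=\int_0^\infty e^{-st}K^t\,dt$. Fix $c\ge1$ such that $\|R(s)\|\le1$ on $L^2(M,\mathrm{vol})$ for $\re s\ge c$, and put $C_0=c+2B+5$.

We use \cite[Propositions~3.1, 3.2 and~3.4]{DZ}, in the finite-rank form of \cite[Sections~2.2--2.5]{JZ}, applied to the reversed flow. They provide an anisotropic Sobolev space $\mathcal H$, with $C^\infty$ dense and $H^r\subset\mathcal H\subset H^{-r}$, on which $R(s)=(s-X)^{-1}$ is meromorphic with finite-rank poles for $\re s>-C_0$. The space carries equivalent norms depending on a small parameter $\hbar$. In these norms the two embeddings are uniformly bounded, and multiplication by $g$ is uniformly bounded by a fixed $C^{r'}$ norm of $g$. For a suitable $\chi\in C_c^\infty(\mathbb R,[0,1])$, the operator $Q=\hbar^{-1}\chi(-\hbar^2\Delta)$ has rank $O(\hbar^{-\dim M})$, and
\[
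\widetilde R(s)=(s-X+Q)^{-1}=O(1)\qquad\text{for }-C_0\le\re s\le\hbar^{-1},\quad|\im s|\le2\hbar^{-1/2}.
\]
The norm of $Q$ between any two fixed Sobolev spaces is polynomial in $\hbar^{-1}$.

We first express $L$ through $R$. Normalize $\mathrm{vol}(M)=1$. Since $\mu$ is physical, $\mu(u)=\lim_{s\downarrow0}s\int R(s)u\,d\mathrm{vol}$ for smooth $u$. The residue of $R$ at zero thus extends $\mu$ continuously to $\mathcal H$, and $L_{f,g}(s)=\mu(\bar gR(s)f)$. By density, $\mu(R(s)u)=\mu(u)/s$ on $\mathcal H$, so $\mu(Xv)=0$ on the domain of $X$. Hence $\mu(u)=\mu(Q\widetilde R(0)u)$. The norm of $\mu$ is therefore polynomial in $\hbar^{-1}$.

Take $\hbar=\hbar_0\langle T\rangle^{-2}$ with $\hbar_0$ small, and define $D(s)=\det(I-\widetilde R(s)Q)$ near $\mathbb D_T$. We have $R=(I-\widetilde RQ)^{-1}\widetilde R$. For an operator $G$ of rank $\nu$, both $|\det(I-G)|$ and $\|\det(I-G)(I-G)^{-1}\|$ are at most $(1+\|G\|)^\nu$. Moreover, $1/D=\det(I+QR|_{\ran Q})$, which can be estimated in $L^2(M,\mathrm{vol})$ at the center of the disk. With $\Xi=C\langle T\rangle^N$, it follows that $DL_{f,g}$ is holomorphic on $\mathbb D_T$ and
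\[
|D|\le e^\Xi,\qquad |DL_{f,g}|\le e^\Xi\|f\|_{C^{r_B}}\|g\|_{C^{r_B}},\qquad |D(c+iT)|\ge e^{-\Xi}.
\]
The points in (a) and (b) lie in the concentric disk of half the radius. Jensen's formula for $D$ gives (a). On $\partial\mathbb D_T$, the function $\Xi-\log|D|$ is nonnegative and has mean at most $2\Xi$. Its Poisson integral is thus at most $6\Xi$ on the smaller disk. Apply the Poisson inequality to the subharmonic function $\log|\eta L_{f,g}|=\log|\eta DL_{f,g}|-\log|D|$ to obtain (b).
\end{proof}

Call a holomorphic function $\eta$ on $\Omega$ a \emph{cutoff} if, for all but finitely many resonances $\alpha$, it vanishes at both $\alpha$ and $\alpha'$ to at least the order of the pole. In case (F), require also that $|\eta(\sigma+iT)|\le Ce^{-c'|T|^{4N}}$ on each vertical strip, for some $C,c'>0$. The function $\eta^\dagger(\zeta)=\overline{\eta(\zeta')}$ is again a cutoff.

In case (D), $\eta(Z)$ is already defined. In case (F), set
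\[
\check\eta(t)=\frac1{2\pi i}\int_{\re s=\sigma}e^{-st}\eta(s)\,ds,\qquad \eta(X)f=\int_{\mathbb R}\check\eta(t)K^tf\,dt .
\]
The first integral does not depend on $\sigma$, so $\check\eta$ decays faster than any exponential. The second converges in $\cE$ by \eqref{eq:growth}. In both cases,
\begin{equation}\label{eq:cut}
\pi_\alpha^+\eta(Z)=\eta(Z_\alpha)\pi_\alpha^+,\qquad \pi_\alpha^-\eta(Z)=\eta(Z_\alpha')\pi_\alpha^-,\qquad \eta(Z)^*=\eta^\dagger(Z).
\end{equation}
Let $\Gamma_\eta$ be the finite set of $\alpha$ for which $\eta(Z_\alpha)\ne0$ or $\eta(Z_\alpha')\ne0$.

\begin{lemma}[Cutoffs]\label{lem:cutoff}
\begin{enumerate}
\item[\textnormal{(a)}] Every cutoff satisfies $\eta(Z)\cE\subseteq\Ef$.
\item[\textnormal{(b)}] Given $f\in\cE$, $r\ge0$, $\varepsilon>0$ and a finite $Y\subset\Omega$, some cutoff has no zero on $Y$ and satisfies $\|\eta(Z)f-f\|_{C^r}<\varepsilon$.
\end{enumerate}
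\end{lemma}

\begin{proof}
\emph{Case (D).} Part (a) follows from \eqref{eq:cut} and \eqref{eq:expansion}. For (b), choose $l>c_r$ such that the annulus $e^{-l}\le|z|\le e^l$ contains $Y$. It contains only finitely many $\alpha,\alpha'$. Lemma~\ref{lem:tools}(a) gives a cutoff with $|\eta-1|<\delta$ there. The Laurent coefficients of $\eta-1$ are at most $\delta e^{-l|k|}$, and \eqref{eq:growth} proves the claim for small $\delta$.

\emph{Case (F), part (a).} For $t\ge0$, split the integral over $\tau$ defining $\eta(X)$ at $\tau=-t$. The part $\tau<-t$ is small, and Fubini's theorem in the other part gives
\[
\langle K^t\eta(X)f,g\rangle=\frac1{2\pi i}\int_{\re s=1}e^{st}\eta(s)L_{f,g}(s)\,ds+O(e^{-Bt}\|f\|_{C^0}\|g\|_{C^0}).
\]
For $f,g\in\cE$, all poles of $\eta L_{f,g}$ lie in $\Gamma_\eta$. Choose $b\in(B,B+1)$ such that none has real part in $[-b,-B)$. By Lemma~\ref{lem:order}(b) and the decay of $\eta$, we may move the contour to $\re s=-b$. The integral there is $O(e^{-Bt}\|f\|_{C^{r_B}}\|g\|_{C^{r_B}})$. The residues are $(e^{tZ_\alpha}\eta(Z_\alpha)\pi^+_\alpha f,\pi_\alpha^-g)$ for $\re\alpha\ge-B$. This bounds $\mathrm{Rem}_{B,k}(\eta(X)f,g)$. The other term in \eqref{eq:fin} equals $\mathrm{Rem}_{B,k}(\eta^\dagger(X)g,f)$ and is bounded in the same way.

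\emph{Case (F), part (b).} List the points $\alpha,\alpha'$ as $\zeta_1,\zeta_2,\dots$, repeated according to pole order. Say that $\zeta_j$ is in layer $B$ if $B-1\le|\re\zeta_j|<B$. For such a point, put
\[
u_j(s)=\exp\bigl((s-\zeta_j)^2+\operatorname{sgn}(\re\zeta_j)\,a_B(s-\zeta_j)\bigr),\qquad a_B>0 .
\]
On a fixed vertical strip and within a fixed layer, $|u_j(\sigma+iT)|\le Ce^{-(T-\im\zeta_j)^2}$. By Lemma~\ref{lem:order}(a), the sum over that layer is $O(\langle T\rangle^N)$. For $|\sigma|\le B-2$, the linear term in the exponent contributes a factor at most $e^{-a_B}$. Choose $a_B$ so that the sum over layer $B$ is at most $2^{-B}\langle T\rangle^N$ there. Then $\sum_j|u_j|$ converges locally uniformly and is $O(\langle T\rangle^N)$ on every vertical strip. Since $u_j(\zeta_j)=1$, the functions
\[
\eta_{\delta,J}(s)=e^{-(\delta s)^{4N}}\prod_{j>J}(1-u_j(s))
\]
are cutoffs. For fixed $\delta>0$, their decay on strips is uniform in $J$.

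As $J\to\infty$, they converge locally uniformly to $e^{-(\delta s)^{4N}}$, so eventually they have no zero on $Y$. Dominated convergence on the lines $\re s=\pm(c_r+1)$ gives
\[
\eta_{\delta,J}(X)f\longrightarrow\int_{\mathbb R}\varphi(t)K^{\delta t}f\,dt\qquad\text{in }C^r,
\]
where $\varphi$ is the kernel associated with $e^{-s^{4N}}$. This kernel has integral one and decays faster than any exponential. The limit therefore tends to $f$ in $C^r$ as $\delta\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

\begin{proof}[Proof of (a) and (b)]
Part (a) follows from Lemma~\ref{lem:cutoff}. For (b), choose a cutoff $\eta$ that is nonzero at $\alpha$ and $\alpha'$ for all $\alpha\in\Gamma$. The range of
\[
(\pi^+_{\Gamma_\eta},\pi^-_{\Gamma_\eta}):\cE\to V_{\Gamma_\eta}\oplus V_{\Gamma_\eta}
\]
is invariant under $\bigoplus(Z_\alpha\oplus Z'_\alpha)$. These blocks have pairwise distinct eigenvalues, and the range projects onto each block. The map is therefore onto. Choose $f$ with components $\eta(Z_\alpha)^{-1}x_\alpha$ and $\eta(Z'_\alpha)^{-1}y_\alpha$ for $\alpha\in\Gamma$, and zero components on $\Gamma_\eta\setminus\Gamma$. By \eqref{eq:cut}, $\eta(Z)f$ has the required properties.
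\end{proof}

\begin{proof}[Proof of (c)]
Choose $\zeta_0=z$ in case (D), and $e^{\zeta_0}=z$ in case (F). Define the continued two-sided density by
\[
\Sigma_{f,g}=\zeta L_{f,g}+(\zeta L_{g,f})^\dagger-\langle f,g\rangle\quad\text{in case (D)},\qquad
\Sigma_{f,g}=L_{f,g}+L_{g,f}^\dagger\quad\text{in case (F)}.
\]
It satisfies $\Sigma_{Zf,g}=\zeta\Sigma_{f,g}$ and $\Sigma_{g,f}=\Sigma_{f,g}^\dagger$. By continuity in $f$ and $g$ away from the poles,
\begin{equation}\label{eq:sigma}
\Sigma_{\eta(Z)f,\eta(Z)g}=\eta\eta^\dagger\,\Sigma_{f,g}.
\end{equation}
For $u,v\in\cE_0$, we have $\Sigma_{u,v}(\zeta_0)=S_{u,v}(z)$ in case (D). In case (F),
\[
\Sigma_{u,v}(\zeta_0)=\int_{\mathbb R}e^{-\zeta_0t}\langle K^tu,v\rangle\,dt=S_{\tilde u,v}(z),\qquad
\tilde u=\int_0^1e^{-\zeta_0\tau}K^\tau u\,d\tau\in\cE_0 .
\]
It thus suffices to show that $\Sigma(\zeta_0)$ has infinite rank on $\cE_0$.

\emph{Step 1 (Oscillating observables).} Fix $n$ and a nonperiodic point $\xi\in\Lambda$. Choose a real $\psi\in C^\infty(M)$ with $d\psi|_{E^u(\xi)}\ne0$. In case (F), take a flow box with coordinates $(\tau,y)$, in which $X=\partial_\tau$ and $\mu=d\tau\otimes\nu$, and let $\psi$ depend only on $y$ there. There are a box of unstable plaques around $\xi$ and a time $T_0$ such that the derivative of $\psi-\psi\circ F^{-t}$ along these plaques is bounded away from zero for all $t\ge T_0$.

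Put $f_j=\chi_je^{i\omega\psi}$, where $\chi_1,\dots,\chi_n$ are smooth and supported in a small neighborhood $U$ of $\xi$. Then
\[
\langle K^tf_i,f_j\rangle=\int\chi_i\,\overline{\chi_j\circ F^{-t}}\;e^{i\omega(\psi-\psi\circ F^{-t})}\,d\mu .
\]
Integrate by parts on the plaques, using the uniform bounds of Section~\ref{sec:systems}. For every $l$, this integral is $O(\omega^{-l})$ as $\omega\to\infty$, uniformly in $t\ge T_0$.

In case (D), choose $U$ with no return at times $0<t\le T_0$, and take the $\chi_j$ orthonormal in $L^2(\mu)$. Set $\sigma=1$. In case (F), choose $U$ so that, up to time $T_0$, orbits do not return to it after their first passage through the flow box. Take $\chi_j=\beta(\tau)\gamma_j(y)$, with the $\gamma_j$ orthonormal in $L^2(\nu)$. Choose $\beta\ge0$ nonzero, with support so small that
\[
\sigma(\zeta)=\int e^{-\zeta\tau}\beta(\tau)\,d\tau\int e^{\zeta\tau}\beta(\tau)\,d\tau
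\]
is nonzero at $\zeta_0$. In both cases, the times $|t|<T_0$ contribute exactly $\delta_{ij}\sigma$ to $\Sigma_{f_i,f_j}$.

\emph{Step 2 (Continuation of the estimate).} Let $\gamma$ be a small circle around $\zeta_0$ whose closed disk contains no pole of $L$ or reflected pole, except possibly $\zeta_0$. Subtract from $L_{f_i,f_j}$ the contribution of the times $t<T_0$. On a fixed disk in the region of convergence, the remainder is $O(\omega^{-l})$ for every $l$. Choose a connected domain, relatively compact in the complement of the poles, that contains this disk, $\gamma$ and the reflection of $\gamma$. On that domain the remainder is $O(\omega^{C})$, because $L$ is bounded on some $C^r$. By the two-constants theorem \cite{Ransford}, it tends to zero on both circles. Hence
\begin{equation}\label{eq:limit}
(\Sigma_{f_i,f_j})_{ij}\longrightarrow\sigma\bI\qquad\text{uniformly on }\gamma .
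\end{equation}

\emph{Step 3 (Removing the poles).} Fix a cutoff $\eta$, independent of $n$ and $\omega$, with $\eta(\zeta_0)\eta^\dagger(\zeta_0)\ne0$. On combinations $f=\sum c_jf_j$, impose $\mu(f)=0$ and $\pi^\pm_{\Gamma_\eta}f=0$. These conditions define a coefficient subspace of dimension at least $n-1-2\dim V_{\Gamma_\eta}$. If $\zeta_0$ equals $\alpha$ or $\alpha'$, then $\alpha\in\Gamma_\eta$. The restriction of $\Sigma$ to this subspace is therefore holomorphic inside $\gamma$.

Express the restriction in a Euclidean-orthonormal basis of the subspace. By \eqref{eq:limit} and the maximum principle, its value at $\zeta_0$ is $\sigma(\zeta_0)\bI+o(1)$, which is invertible for large $\omega$. By Lemma~\ref{lem:cutoff}(a) and \eqref{eq:cut}, $\eta(Z)$ maps these combinations into $\cE_0$. By \eqref{eq:sigma}, it preserves the rank at $\zeta_0$. Since $n$ is arbitrary, the rank is infinite.
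\end{proof}

\end{document}
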